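# Homeostatic Criticality without Fine-Tuning in Fast-Mixing Neuronal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of stochastic neurons is critical only if its branching ratio equals one and its thresholds cancel the external input. Menesse, Marin, Girardi-Schappo and Kinouchi approached this state using one fine-tuned hyperparameter, and conjectured that every homeostatic model needs a condition of this kind. We give a counterexample. In our rule, a neuron raises its threshold and strengthens its synapses when it fires spontaneously, and weakens its synapses when input arrives while it is refractory. The update amplitudes may vary arbitrarily between fixed positive bounds, and the rates decay as powers of time. The rule does not involve the network size $N$, the gains or the inputs.

We treat excitatory neurons with no membrane memory, a firing probability capped below one, and a weight range that brackets the critical value. On every large dense network with comparable connection strengths, we prove that almost surely the effective fields vanish and the branching ratio ends within $O(N^{-1/2})$ of one. Avalanche sizes and durations then obey two-sided tail bounds corresponding to the exponents $3/2$ and $2$, with cutoffs of order $N$ and $\sqrt N$. On random regular directed graphs of sufficiently large fixed degree, the bound on the branching ratio and the power laws hold up to an arbitrarily small power of $N$.

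## Highlights

- One local rule brings both the coupling and the field to criticality, and all conditions on its parameters are inequalities.
- The proof concerns the finite stochastic network at long times, on dense graphs and on random regular graphs of large degree.
- In the mean-field limit, a rule that reads only the firing rate cannot distinguish critical from non-critical fixed points.

## I. Introduction

Self-organized criticality (SOC) asks for a dynamics that finds a critical point without being told where it lies [1]. Sandpiles achieve this with the help of a conservation law. Neuronal networks have no such law, and their adaptive models are generally expected only to hover around the transition, a regime known as quasi-criticality [2,3].

Many homeostatic mechanisms have been proposed, acting on synapses [4], gains [5] or thresholds [6] (see [7] for a review). Firing-rate homeostasis approaches criticality when the external drive is small compared with the target rate [8,9], and adaptive rewiring does so in a limit of vanishing rates [10]. Other rules contain the critical branching ratio as an explicit target [11]. Rigorous results on SOC have used a size-dependent driving rate [12], a global feedback [13], or particle conservation [14].

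External input makes the problem harder, because the field must be cancelled while the coupling is being adjusted. Menesse et al. [15] addressed this by combining adaptive synapses, gains and thresholds. Their mechanism needs a separation of time scales, and it also needs a synaptic baseline $A$ tuned to $A\approx1$. They conjectured that the requirement of zero field forces a similarly strict condition on any homeostatic model.

We show that it does not. We construct a local rule that balances spontaneous spikes against *collisions*, by which we mean synaptic input received by a refractory neuron. On a network that mixes quickly and has few short loops, the ratio of these two signals passes from very small to very large across a narrow window around the critical point. An error in the update amplitudes therefore only moves the network within that window. We prove this for the neurons of [15] with leakage parameter $\mu=0$ and saturation level below one. A separation of time scales is still present: it is produced by letting the rates decay with time, independently of $N$.

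The ingredients have precedents. Correlations between neighbors drive the rewiring rule of [16], and anti-Hebbian plasticity produces marginal modes in [17]. The rule of [18] potentiates synapses when a spike needed spontaneous drive. Our threshold dynamics modifies that of [6,15], and decreasing step sizes go back to [19]. To our knowledge, the balance used here and the resulting theorem are new.

## II. The model and its mean-field approximation

There are $N$ neurons in discrete time, and $X_i(t)\in\{0,1\}$ indicates a spike of neuron $i$. The connectivity is a nonnegative matrix $(a_{ij})$ with zero diagonal and unit row sums. For example, $a_{ij}=1/K$ for each of $K$ presynaptic neighbors $j$. Write $J_i=\sum_j a_{ij}X_j$ for the synaptic input. Given the past $\mathcal F_t$, the neurons fire independently, with

$$
P\big(X_i(t+1)=1\mid\mathcal F_t\big)=(1-X_i(t))\,\Phi_i\big(h_i(t)+W_i(t)J_i(t)\big),\qquad \Phi_i(x)=\min\{\Gamma_i x_+,\varphi\}. \tag{1}
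$$

Here $h_i=I_i-\theta_i$ is the effective field, $W_i$ scales the incoming synapses, and the factor $1-X_i$ is a refractory period of one step. Table I lists the notation.

**Table I.** Variables and parameters.

| Variable | Symbol | Parameter | Symbol |
|---|---|---|---|
| Neuron state | $X_i$ | Connectivity | $a_{ij}$ |
| Synaptic input | $J_i$ | Gain, saturation level | $\Gamma_i$, $\varphi$ |
| Synaptic weight | $W_i$ | Weight bounds | $W_i^-$, $W_i^+$ |
| Firing threshold | $\theta_i$ | External input | $I_i$ |
| Effective field | $h_i$ | Update amplitudes | $\alpha_1,\dots,\alpha_4$ |
| Branching ratio | $\lambda$ | Decay exponents | $p$, $q$ |

Put $m_i=\Gamma_iW_i$. The branching ratio $\lambda$ is the Perron eigenvalue of $M=(m_ia_{ij})$, and the critical point is $h_i\equiv0$, $\lambda=1$ [15,20].

For identical neurons on the complete graph, the mean-field approximation of the firing rate is

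$$
\rho(t+1)=(1-\rho(t))\,\Phi\big(I-\theta+W\rho(t)\big), \tag{2}
$$

and $\lambda=\Gamma W$. The following observation explains why tuning appears unavoidable at this level.

**Proposition 1.** *Couple (2) to any rule $z(t+1)=F(z(t),\rho(t))$, with $(W,\theta)$ a function of $z$. Suppose $(\rho^*,z^*)$ is an unsaturated fixed point for gain $\Gamma$ and input $I$. Then it is also a fixed point for every gain $\Gamma'>0$, with input*
$$I'=I+\Big(\frac1{\Gamma'}-\frac1\Gamma\Big)\frac{\rho^*}{1-\rho^*}.$$

*Proof.* If $\rho^*>0$, equation (2) reads $I-\theta+W\rho^*=\rho^*/(\Gamma(1-\rho^*))$, which is preserved by the substitution. If $\rho^*=0$, it reads $I\le\theta$. The equation for $z$ is unchanged. ∎

Thus a nearly critical fixed point is also a fixed point of a network with almost the same input and half the branching ratio. We therefore use information that (2) discards.

Call neuron $i$ *at rest* if $X_i(t)=0$ and $J_i(t)=0$, and let $R_i(t)$ indicate this event. Then $B_i(t)=R_i(t)X_i(t+1)$ indicates a spontaneous spike. The homeostatic rule is, for $t\ge1$,

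$$
\theta_i(t+1)=\theta_i(t)+\eta_t\big[\alpha_1B_i-\alpha_2\,\varepsilon_tR_i\big], \tag{3}
$$

$$
W_i(t+1)=W_i(t)+\eta_t\big[\alpha_3(W_i^+-W_i)B_i-\alpha_4(W_i-W_i^-)X_iJ_i\big], \tag{4}
$$

where $\varepsilon_t=t^{-p}$, $\eta_t=t^{-q}$, and the brackets are evaluated at time $t$. The product $X_iJ_i$ is the collision signal. Weights start in $[W_i^-,W_i^+]$ and are clipped to this interval, which has no effect once $\eta_t$ is small.

Our assumptions involve one arbitrary constant $L\ge2$.

**(H1) Neurons.** We have $\Gamma_i,W_i^\pm\in[1/L,L]$ and $1/L\le\varphi\le1-1/L$. The weight range brackets criticality: $\Gamma_iW_i^-\le1-1/L$ and $\Gamma_iW_i^+\ge1+1/L$.

**(H2) Network.** All $a_{ij}\le1/(2L^3)$. For some integer $\ell\ge1$, all entries of the matrix power $a^\ell$ lie in $[1/(LN),L/N]$.

**(H3) Rule and inputs.** We have $0<p<q<1-p$. The amplitudes $\alpha_1,\dots,\alpha_4$ lie in $[1/L,L]$ and may depend in any way on the neuron, the time and the past. The inputs are arbitrary real constants or, more generally, deterministic sequences with $I_i(t+1)-I_i(t)=o(t^{-p-q})$.

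Short loops are measured as follows. Let $Z,Z'$ be independent walks that start at $i$ and step from $j$ to $k$ with probability $a_{jk}$. They *close a loop* if $Z_s=Z'_{s'}$ for some $s,s'\le\ell+2$ such that either $s\ne s'$, or $s=s'\ge1$ and $Z_1\ne Z_1'$. Let $\xi_i$ be the probability of this event, and put

$$
\xi=\frac1N\sum_i\xi_i,\qquad \kappa=N^{-1/2}+\xi .
$$

## III. Analytical results

An avalanche is a maximal run of steps with $X(t)\neq0$. Its size $S$ is the number of spikes and its duration $T$ is the number of steps. An *observed law* is any limit point, as $k\to\infty$, of the empirical distribution of $(S,T)$ over the first $k$ avalanches of the adaptive network. We write $x\asymp y$ for $y/D\le x\le Dy$.

**Theorem 2.** *For each $L$ there is a constant $C$ such that the following holds with $D=C^\ell$. Under (H1)–(H3), from any initial state, almost surely:*

*(i) $t^{-p}/(6L^3)\le h_i(t)\le6L^3t^{-p}$ for all $i$ and all large $t$;*

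*(ii) $\limsup_{t\to\infty}|\lambda(t)-1|\le D\kappa$;*

*(iii) every observed law satisfies*
$$
P(S>s)\asymp s^{-1/2},\qquad P(T>d)\asymp d^{-1},\qquad E[S\mid d<T\le bd]\asymp d^2 \tag{5}
$$
*for integers $1\le s\le(D\kappa)^{-2}$ and $1\le d\le(D\kappa)^{-1}$. The integer $b\in[2,D]$ depends only on $L$ and $\ell$.*

The relations (5) are the cumulative forms of the size exponent $3/2$, the duration exponent $2$ and the size–duration exponent $2$.

**Corollary 3 (dense networks).** *Assume (H1), (H3), $N\ge2L^4$, and $2/(LN)\le a_{ij}\le L/N$ for $i\ne j$. There are constants $c,C>0$, depending only on $L$, such that almost surely*
$$\limsup_{t\to\infty}|\lambda(t)-1|\le C/\sqrt N .$$
*Every observed law satisfies (5), up to factors $C$, for $s\le cN$ and $d\le c\sqrt N$. Moreover,*
$$
P(T>d)\le \frac Cd\,e^{-cd/\sqrt N}\quad(d\ge1),\qquad c\sqrt N\le E S\le C\sqrt N. \tag{6}
$$

By Markov's inequality, (6) gives $P(S>s)\ll s^{-1/2}$ for $s\gg N$. The cutoffs are therefore of order exactly $N$ and $\sqrt N$.

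**Corollary 4 (sparse networks).** *For every $L$ and $\gamma>0$ there is $K_0$ with the following property. Fix $K\ge K_0$, choose uniformly a directed graph without self-connections in which all in- and out-degrees equal $K$, and set $a_{ij}=1/K$ on its edges. With probability tending to one as $N\to\infty$, (H2) holds and Theorem 2 applies with $D\le N^\gamma$ and $\kappa\le2N^{-1/2}$.*

Here each neuron sees only $K$ others, yet the network locates the critical point to within $2N^{\gamma-1/2}$.

Decaying rates can be replaced by one large constant time scale, as in [15].

**Proposition 5.** *Assume (H1)–(H3) with constant inputs. Fix the network, the initial state and $k>1$, and use the constant rates $\varepsilon=\tau^{-p}$, $\eta=\tau^{-q}$. With probability tending to one as $\tau\to\infty$, we have $1/(6L^3)\le h_i/\varepsilon\le6L^3$ for all $i$, and $|\lambda-1|\le D\kappa$, throughout $\tau\le t\le\tau^k$.*

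In the proofs, $c,C$ depend only on $L$, and $D$ denotes a quantity of the form $C^\ell$. They may change from line to line unless they carry a numerical subscript.

### The static network

Fix weights in the allowed range and set $h\equiv0$. Start one avalanche at time $0$ from a single neuron drawn from a law $\sigma$ with

$$
1/(36L^8)\le N\sigma_i\le36L^8. \tag{7}
$$

It ends at each step with probability at least $(1-\varphi)^N$, so all sums over its lifetime converge.

Both $m_i$ and $\lambda$ lie in $[L^{-2},L^2]$, and (H2) gives $(M^\ell)_{ij}\asymp1/N$. Let $v,u$ be the left and right Perron vectors, normalized by $\sum_i v_i=\sum_i u_iv_i=N$. The eigenvector equations for $M^\ell$ give $u_i\asymp1$ and $v_i\asymp1$. First-order perturbation theory and the identity $vM\mathbf 1=\lambda v\mathbf 1$ give

$$
\partial_i\lambda:=\frac{\partial\lambda}{\partial W_i}=\frac{\lambda u_iv_i}{NW_i}\asymp\frac1N,\qquad \lambda=\frac1N\sum_iv_im_i. \tag{8}
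$$

The firing probability is $\pi_i=(1-X_i)\min\{m_iJ_i,\varphi\}$. Set $\Psi_i=X_iJ_i+\sum_{j\ne k}a_{ij}a_{ik}X_jX_k$. Then

$$
c(1-X_i)J_i\le\pi_i\le m_iJ_i,\qquad m_iX_iJ_i\le m_iJ_i-\pi_i\le C\Psi_i. \tag{9}
$$

Only the last inequality needs comment. If $m_iJ_i>\varphi$, then (H2) gives $a_{ij}\le\varphi/(2m_i)<J_i/2$. The double sum in $\Psi_i$ is then at least $J_i^2/2\ge cJ_i$.

Let $n=\sum_iX_i$, $Y=\sum_iv_iX_i\asymp n$, and $\Lambda=\sum_iv_i(m_iJ_i-\pi_i)$. We have

$$
E[Y(t+1)\mid X(t)]=\lambda Y(t)-\Lambda(t),\quad \operatorname{Var}[Y(t+1)\mid X(t)]\le DY(t),\quad 0\le\Lambda\le D\sum_i\Psi_i. \tag{10}
$$

Define

$$
y_t=EY(t),\quad g_t=\sum_{s=0}^t\lambda^s,\quad \chi=\sum_tEn(t),\quad Q=\frac1N\sum_tEn(t)^2,\quad \beta_i=\sum_tE[X_i(t)J_i(t)].
$$

Thus $\chi\ge1$ is the mean size, and $\beta_i$ is the mean collision signal at $i$ per avalanche.

**Lemma 6.**

*(a) $En(t)^2\le D\lambda^tg_t$.*

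*(b) $\sum_iE\Psi_i(t)\le D\lambda^t(\xi+g_t/N)$.*

*(c) $\sum_t\sum_iE\Psi_i(t)\le D(Q+\xi\chi)$.*

*(d) There is $D_1$ such that $y_0\lambda^t/2\le y_t\le y_0\lambda^t$ whenever $t(\xi+g_t/N)\le1/D_1$.*

*Proof.* By (10), $y_t\le y_0\lambda^t$ and $EY(t+1)^2\le\lambda^2EY(t)^2+D\lambda^t$. This gives (a).

Put $X(t)=0$ for $t<0$, and let $f_t=\max\{EX_i(s):i\le N,\ t-\ell\le s\le t\}$. For $j\ne k$, conditional independence and (9) give

$$
E[X_jX_k](t)\le L^4\sum_{j',k'}a_{jj'}a_{kk'}E[X_{j'}X_{k'}](t-1).
$$

This also holds for $t\le0$, where the left side vanishes. Iterate it $\ell$ times, stopping if the two indices coincide. In a stopped term the expectation is at most $f_t$. By (H2), the unstopped terms total at most $D\,En(t-\ell)^2/N^2$.

For the term $X_iJ_i$ of $\Psi_i$, the indices follow $(Z_s,Z'_{s+1})$. For the double sum, they follow $(Z_{s+1},Z'_{s+1})$ with $Z_1\ne Z_1'$. In both cases a coincidence closes a loop. Hence

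$$
\sum_iE\Psi_i(t)\le D\big(\xi Nf_t+En(t-\ell)^2/N\big). \tag{11}
$$

Since $\sigma\le Du/N$, we have $EX_i(t)\le(M^t\sigma)_i\le D\lambda^t/N$. Together with (a) and (11), this proves (b). For $t\ge\ell$ we also have $EX_i(t)\le(M^\ell EX(t-\ell))_i\le D\,En(t-\ell)/N$. Therefore

$$
\sum_tf_t\le D\chi/N, \tag{12}
$$

and summing (11) proves (c).

Finally, (10) and (b) give $\lambda^{-t}y_t\ge y_0-Dt(\xi+g_t/N)$. Since $y_0\asymp1$, this proves (d). ∎

The next lemma shows that large avalanches cause collisions at every neuron, up to an error due to loops.

**Lemma 7.** *For every $i$, $Q\le D(N\beta_i+\xi_i\chi)$.*

*Proof.* Let $U_{jk}=\sum_tE[X_jX_k](t)$. If $j',k'\notin\{j,k\}$, then

$$
E[(1-X_j)(1-X_k)X_{j'}X_{k'}](t)\ge(1-\varphi)^2E[X_{j'}X_{k'}](t).
$$

For $t\ge1$ this follows by conditioning on $X(t-1)$. For $t=0$ it holds because only one neuron is active. For $j\neq k$ we have $U_{jk}=\sum_tE[\pi_j\pi_k](t)$, so (9) and the zero diagonal of $a$ give

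$$
U_{jk}\ge c\sum_{j'\ne k,\ k'\ne j}a_{jj'}a_{kk'}U_{j'k'}. \tag{13}
$$

For $j=k$ the same reasoning gives $U_{jj}\ge c\sum_{j'}a_{jj'}U_{j'j'}$. This implies (13) as well, because $U_{j'j'}\ge U_{j'k'}$.

Apply (13) $\ell+1$ times to $\beta_i=\sum_ka_{ik}U_{ik}$. The indices follow $(Z_s,Z'_{s+1})$, and a step is omitted only if $Z_{s+1}=Z'_{s+1}$ or $Z'_{s+2}=Z_s$. So no step is omitted if $Z_1\ne Z_1'$ and no loop is closed. Hence

$$
\beta_i\ge c^{\ell+1}\Big(E\big[U_{Z_{\ell+1}Z'_{\ell+2}};\,Z_1\ne Z_1'\big]-\xi_i\max_{j,k}U_{jk}\Big).
$$

The event $Z_1\ne Z_1'$ has probability at least $1/2$. Given $Z_1,Z_1',Z_2'$, each pair of endpoints has probability at least $(LN)^{-2}$. Since $\sum_{j,k}U_{jk}=NQ$, the expectation is at least $Q/(2L^2N)$. By (12), the maximum is at most $D\chi/N$. ∎

### Stability of the critical window

Apart from the amplitudes and a common factor, the mean effects on $\lambda$ of potentiation and depression during one avalanche are

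$$
G_+=N\sum_i\partial_i\lambda\,(W_i^+-W_i)\,\sigma_i,\qquad G_-=N\sum_i\partial_i\lambda\,(W_i-W_i^-)\,\beta_i .
$$

**Lemma 8.** *There is $D_0$ such that, for all allowed weights and all $\sigma$ satisfying (7):*

*(a) if $\lambda\le1-D_0\kappa$, then $G_+\ge1/D$ and $G_+\ge2L^2G_-$;*

*(b) if $\lambda\ge1+D_0\kappa$, then $G_-\ge1$ and $G_-\ge2L^2G_+$.*

*Proof.* (a) Let $\lambda<1$. By (7), (8) and (H1),

$$
G_+\ge\frac1{DN}\sum_iv_i(\Gamma_iW_i^+-m_i)\ge\frac{1+1/L-\lambda}{D}\ge\frac1{LD}.
$$

By Lemma 6(b),

$$
G_-\le D\sum_i\beta_i\le D\Big(\frac{\kappa}{1-\lambda}+\frac{\kappa^2}{(1-\lambda)^2}\Big).
$$

The constants here do not depend on $D_0$, so (a) follows by taking $D_0$ large.

(b) Let $\delta=\lambda-1>0$, and put $\omega_i=\partial_i\lambda\,(W_i-W_i^-)$. By (8) and (H1), $0\le\omega_i\le D/N$ and $\sum_i\omega_i\ge(\delta+1/L)/D$. Averaging Lemma 7 with these weights gives $Q\le D(G_-+\xi\chi)$.

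Summing the first identity in (10) over time gives $\sum_tE\Lambda(t)=y_0+\delta\sum_ty_t\ge\delta\chi/D$. Combining this with Lemma 6(c), we obtain

$$
\delta\chi\le D(Q+\xi\chi)\le D_2(G_-+\xi\chi).
$$

Thus $G_-\ge\delta\chi/(2D_2)$ whenever $\delta\ge2D_2\kappa$.

It remains to show that $\delta\chi$ is large. Given $A\ge2$, let $t$ be the first time with $\lambda^t\ge A$. Then $t\le g_t$ and

$$
(A-1)/\delta\le g_t\le L^4A/\delta .
$$

If $\delta\ge2D_1L^4A\kappa$, then $t(\xi+g_t/N)\le g_t\kappa+(g_t\kappa)^2\le1/D_1$. Lemma 6(d) then applies at all times up to $t$, so $\chi\ge g_t/D$. Hence $G_-\ge(A-1)/D_3$, with $D_3$ independent of $A$.

By (7) and (8), $G_+\le D_4$. Choose $A=1+2L^2D_3D_4$, and then choose $D_0$ to meet both lower bounds on $\delta$. ∎

### Self-organization

We now return to the adaptive network and prove Theorem 2(i) and (ii). In this part the network is fixed, and the symbols $o(\cdot)$ and $O(\cdot)$ refer to large times and may depend on it. Put $z=(1-\varphi)^N$.

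Cut time into consecutive blocks, giving the block that starts at $t_0$ the length $H=\lceil t_0^{(p+q)/2}\rceil$. Write $\varepsilon,\eta$ for the rates at $t_0$. Within a block they change by a factor $1+O(H/t_0)$. By (H3),

$$
\eta H\to0,\qquad \log^3t_0=o(\varepsilon H),\qquad 1/t_0=o(\eta),\qquad \sum_{\text{blocks}}\eta\varepsilon H=\infty. \tag{14}
$$

For any sequence of events $\mathcal E_t\in\mathcal F_{t+1}$, almost surely

$$
\sum_{t\in\text{block}}\mathbf 1_{\mathcal E_t}=(1+o(1))\sum_{t\in\text{block}}P(\mathcal E_t\mid\mathcal F_t)+O(\log^3t_0). \tag{15}
$$

Indeed, $\exp\sum_t[x\mathbf 1_{\mathcal E_t}-(e^x-1)P(\mathcal E_t\mid\mathcal F_t)]$ is a supermartingale. Take $x=\pm1/\log t_0$. By Markov's inequality, the exponent exceeds $\log^2t_0$ at the end of the block with probability at most $e^{-\log^2t_0}$. The Borel–Cantelli lemma gives (15). We apply it to the finitely many sequences $\{B_i(t)=1\}$ and $\{X(t+1)=x\}$, $x\in\{0,1\}^N$.

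*Thresholds.* Fix $i$, put $h=h_i(t_0)$, and let $\bar R,\bar B$ be the sums of $R_i,B_i$ over the block. Each step is silent with conditional probability at least $z$, so eventually $\bar R\ge zH/2$.

Within the block, $h_i$ rises by at most $O(\eta\varepsilon H)=o(\varepsilon)$. By (15), $\bar B=O(H(h_++\varepsilon))$, so $h_i$ falls by at most $o(h_++\varepsilon)$. Thus

$$
h_i(t)=h+o(h_++\varepsilon)\quad\text{throughout the block.} \tag{16}
$$

The conditional mean of $B_i$ is $R_i\Phi_i(h_i)$, and the input changes by $o(\eta\varepsilon H)$ over the block. Equations (3) and (15) therefore give the following bounds on the change $\Delta h$ over the block.

- If $h\ge2L^3\varepsilon$, then $\bar B\ge(2L^2-o(1))\varepsilon\bar R$, so $\Delta h\le-(L-o(1))\eta\varepsilon\bar R$.
- If $h\le\varepsilon/(2L^3)$, then $\bar B\le(1/(2L^2)+o(1))\varepsilon\bar R$, so $\Delta h\ge(1/(2L)-o(1))\eta\varepsilon\bar R$.

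By the divergence in (14), neither case can persist forever. By (16), the ratio $h/\varepsilon$ changes by $o(1)$ per block while it is bounded. It decreases when it lies in $[2L^3,4L^3]$, because $H/t_0=o(\eta H)$. It increases when it lies in $[1/(4L^3),1/(2L^3)]$. Hence it eventually stays in $[1/(4L^3),4L^3]$ at block endpoints. Together with (16), this proves (i).

*Weights.* Put $r_i=\Gamma_ih_i(t_0)/\varepsilon$, $r=\sum_i r_i$ and $\sigma_i=r_i/r$. By (i), $\sigma$ satisfies (7) and $c\le r/N\le C$. For each state $x\ne0$, let $\varepsilon H\nu_x$ be the number of visits to $x$ in the block, and write $|\nu|=\sum_x\nu_x$.

The next state is nonzero with probability at most $1-z$ from an active state, and with probability $O(\varepsilon)$ from silence. So (15) gives $|\nu|\le(1-z+o(1))|\nu|+O(1)$, and hence $|\nu|=O(1)$. It follows that a fraction $1-o(1)$ of the block is silent, and that the weights change by $O(\eta\varepsilon H)=o(1)$.

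Let $\Pi$ be the transition matrix of the static network with weights $W(t_0)$, restricted to nonzero states. The actual transition probabilities from nonzero states differ from the static ones by $o(1)$. From silence, the state $e_i$ with only neuron $i$ active has probability $\varepsilon(r_i+o(1))$, and two or more spikes have probability $O(\varepsilon^2)$. Regarding $\sigma$ as a law on the states $e_i$, we obtain from (15)

$$
\nu=r\sigma+\nu\Pi+o(1).
$$

The row sums of $\Pi$ are at most $1-z$, so $\nu=r\sum_{t\ge0}\sigma\Pi^t+o(1)$. Consequently,

$$
\sum_{\text{block}}X_iJ_i=\varepsilon H\,(r\beta_i+o(1)),\qquad \sum_{\text{block}}B_i=\varepsilon H\,(r\sigma_i+o(1)).
$$

The Perron eigenvalue is simple, so it is a smooth function on the compact set of allowed weights. Inserting the last two formulas in (4) gives

$$
\frac{G_+}{L}-LG_--o(1)\ \le\ \frac{N\,\Delta\lambda}{r\,\eta\varepsilon H}\ \le\ LG_+-\frac{G_-}{L}+o(1).
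$$

By Lemma 8, in every late block that starts with $|\lambda-1|\ge D_0\kappa$, the value of $\lambda$ moves toward $1$ by at least $\eta\varepsilon H/D$. These amounts have infinite sum, while the change within any single block tends to zero. Therefore $\limsup_t|\lambda(t)-1|\le D_0\kappa$, which proves (ii). ∎

*Proof of Proposition 5.* Use blocks of constant length $\lceil\tau^{(p+q)/2}\rceil$. A union bound shows that, with probability $1-O(\tau^ke^{-\log^2\tau})$, estimate (15) holds in all blocks that start by time $\tau^k$, with $\tau$ in place of $t_0$. The block estimates above then apply unchanged. They bring the fields into the stated range, and then $|\lambda-1|$ below $2D_0\kappa$, within $O(1/(\eta\varepsilon))=o(\tau)$ steps. They also keep them there until time $\tau^k$. ∎

### Avalanche exponents

The argument uses moments and generating functions, as for critical branching processes [21].

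**Lemma 9.** *If $|\lambda-1|\le2D_0\kappa$ and $\sigma$ satisfies (7), the static avalanche satisfies (5) in the stated ranges. Also, $P(d<T\le bd)\asymp1/d$ and $E[S;\,d<T\le bd]\asymp d$.*

*Proof.* There is $c>0$ such that

$$
1-\pi+\pi e^{-x}\ge\exp\Big(-\frac{\pi x}{1+cx}\Big)\qquad\text{for }x\ge0,\ 0\le\pi\le\bar\pi:=1-1/L .
$$

Minus the logarithm of the left side is convex in $\pi$ and vanishes at $\pi=0$, so it suffices to take $\pi=\bar\pi$. Call the resulting function $k(x)$. Then $\bar\pi/k(x)-1/x$ is continuous, and it is positive by the strict Jensen inequality. Its limits at $0$ and $\infty$ are $(1-\bar\pi)/2$ and $\bar\pi/\log L$. Its infimum is therefore a suitable $c$.

Multiplying over the neurons gives

$$
E[e^{-\zeta Y(t+1)}\mid X(t)]\ge e^{-\psi(\zeta)Y(t)},\qquad \frac1{\psi(\zeta)}=\frac1\lambda\Big(\frac1\zeta+\frac1D\Big).
$$

Iterate and let $\zeta\to\infty$. For every initial configuration,

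$$
P\big(X(t)=0\mid X(0)\big)\ge\exp\Big(-DY(0)\Big/\sum_{s=1}^t\lambda^{-s}\Big). \tag{17}
$$

Choose $D_5$ so that, for $1\le t\le t_*:=1/(D_5\kappa)$, we have $\lambda^t\in[1/2,2]$ and Lemma 6(d) applies. In this range $En(t)\asymp1$ and $En(t)^2\le Dt$. The Cauchy–Schwarz inequality gives $P(T>t)\ge1/(Dt)$, and (17) gives $P(T>t)\le D/t$.

For the upper bound on sizes, take $d=\lceil\sqrt s\rceil$. Then

$$
P(S>s)\le P(T>d)+\frac1s\sum_{t<d}En(t)\le D/\sqrt s .
$$

For the lower bound, let $\Sigma_d=\sum_{d\le t<2d}n(t)$, with $2d\le t_*$. This variable is at most $S$, vanishes unless $T>d$, and satisfies $E\Sigma_d\ge d/D$ and $E\Sigma_d^2\le Dd^3$. For a suitable $D_6$,

$$
E[\Sigma_d;\,\Sigma_d\le d^2/D_6]\le(d^2/D_6)\,P(T>d)\le E\Sigma_d/2 .
$$

Cauchy–Schwarz now gives $P(\Sigma_d>d^2/D_6)\ge1/(Dd)$. Take $d=\lceil\sqrt{D_6s}\rceil$.

Finally, for $b\ge2$ and $bd\le t_*$,

$$
\frac1{Dd}-\frac D{bd}\le P(d<T\le bd)\le\frac Dd,\qquad \frac dD-\frac{Dd}{\sqrt b}\le E[S;\,d<T\le bd]\le Dbd,
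$$

with $D$ independent of $b$. The second lower bound uses $E[\Sigma_d;\,T>bd]\le(E\Sigma_d^2\,P(T>bd))^{1/2}$. Choose $b=\lceil4D^4\rceil$. Then enlarge the constant in Theorem 2 so that all times used above are at most $t_*$. ∎

*Proof of Theorem 2(iii).* There are infinitely many avalanches, since late blocks contain both active and silent steps. Let $t_j$ be the silent step just before the $j$th avalanche, and condition on $t_j$ and the history up to that time.

By (i), the avalanche starts at $e_i$ with probability $\sigma_i+o(1)$, where $\sigma_i\propto\Gamma_ih_i(t_j)$. Over any fixed number of steps, its transition probabilities differ by $o(1)$ from those of the static network with weights $W(t_j)$. Both avalanches end at each step with probability at least $z$. Their laws are therefore within $o(1)$ in total variation.

Apply the strong law for bounded martingale differences to the indicator of each value of $(S,T)$. By (i) and the proof of (ii), every observed law is then a limit of mixtures of the laws in Lemma 9. These laws have uniformly geometric tails, so bounds on their probabilities and expectations pass to the limit. Dividing the last two estimates of Lemma 9 gives the conditional mean in (5). ∎

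### Finite-size cutoffs and random networks

*Proof of Corollary 3.* We have $1/(LN)\le2(1-a_{ij})/(LN)\le(a^2)_{ij}\le L/N$, so (H2) holds with $\ell=2$. Each coincidence in the definition of a loop has probability at most $L/N$, so $\xi\le C/N$. Theorem 2 gives everything except (6). As above, it suffices to prove (6) for a static network with $|\lambda-1|\le C/\sqrt N$.

By (9), $\Lambda\ge c\,n(n-1)/N$. From any initial configuration, (10) and Jensen's inequality give

$$
y_{t+1}\le(1+C/\sqrt N)\,y_t-c\,y_t^2/N\le\frac{(1+C/\sqrt N)\,y_t}{1+c'y_t/N},
$$

where $c'>0$ depends only on $L$. Taking reciprocals shows that $y_k\le C\sqrt N$ at $k=\lceil\sqrt N\rceil$. By (17) and Jensen's inequality, activity therefore ends within $2k$ steps with probability at least $c$, from any configuration.

For an avalanche started from one neuron, (17) gives $P(T>d)\le C/d$ when $d\le k$. The Markov property now gives the first bound in (6).

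For $t\le2k$ we have $En(t)\le C$. For $t>2k$ we have $En(t)\le C\sqrt N\,P(T>t-k)$. Summing gives $ES\le C\sqrt N$. The lower bound on $ES$ follows by summing the size tail in (5). ∎

*Proof of Corollary 4.* We use the following result of Brito, Dumitriu and Harris [22, Theorem 4]. For fixed $K\ge3$, the second adjacency eigenvalue of a uniform $K$-regular bipartite graph on $N+N$ vertices is at most $2\sqrt{K-1}+o(1)$, with probability tending to one.

Our directed graph is such a bipartite graph conditioned to have no diagonal edge. It is also the configuration model conditioned to have no diagonal or multiple edge. For fixed $K$, both conditioning events have probability bounded away from zero, by the standard Poisson approximation for the configuration model [23].

With high probability, the doubly stochastic matrix $a$ thus has second singular value at most $2/\sqrt K$. Hence $|(a^\ell)_{ij}-1/N|\le(2/\sqrt K)^\ell$. For $K\ge2L^3$, (H2) holds with

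$$
\ell=\big\lceil\log(2N)/\log(\sqrt K/2)\big\rceil .
$$

If $K_0$ is large enough, then $C^\ell\le N^\gamma$ for large $N$.

To bound $\xi$, run the two walks in the configuration model, pairing each half-edge only when it is first used. At most $2\ell+4$ pairings are made, and each reaches a previously visited neuron with probability $O(\ell/N)$. If none does, the explored edges form a tree directed away from the starting point, and no loop is closed. Thus $E\xi=O(\ell^2/N)$. By Markov's inequality, $\xi\le N^{-1/2}$ with high probability. ∎

## IV. Discussion

The rule (3)–(4) cancels unknown inputs and brings a non-conservative network into the critical window without any condition resembling $A\approx1$. Each amplitude may be wrong by a bounded factor, differently for each neuron and at each step, and only the constants in the conclusions change. This refutes the conjecture of [15] that such a condition is unavoidable. On dense networks, the power laws and cutoffs agree, up to constants, with those of a network set by hand to $\lambda=1$, to which the same static estimates apply.

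The rule escapes Proposition 1 because it responds to individual spikes. On a dense network with $\lambda<1$, Lemma 6 bounds the total collision signal per spontaneous spike by $C/(N(1-\lambda)^2)$. Depression can match potentiation only when $1-\lambda=O(N^{-1/2})$. The size of the network thus supplies the precision that would otherwise have to be written into a parameter.

The rule still needs slow plasticity, and all neurons must share the exponents $p$ and $q$, although any values in an open triangle will do. We take the long-time limit at fixed $N$ and obtain no useful bound on the transient, since the averaging argument involves $(1-\varphi)^{-N}$. Likewise, the time scale needed in Proposition 5 may depend on $N$. Inputs may drift only as slowly as (H3) allows.

For sparse networks, the degree $K_0$ is not estimated, and at fixed $K$ the power laws hold only up to factors $N^\gamma$. The theorem does not cover the graphs with $K=32$ and binomial out-degrees simulated in [15], nor membranes with $\mu>0$. It gives no information on low-dimensional lattices, where mixing is slow and loops are frequent. Whether a comparably simple rule without tuning exists there remains open.
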